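# Conditional and statistical-query lower bounds for efficiency maximisation in linear instrumental variable models

Claude

*Autonomous unpublished manuscript*

Empirical efficiency maximisation yields an instrumental variable (IV) estimator that is asymptotically as precise as the best G-estimator built from given linear working models for the index function and the outcome. We ask how many covariates this guarantee can accommodate when the estimator must be computable. We assume bounded, non-degenerate data and a strong scalar instrument whose law given the covariates is known. Let both working models have $p$ terms, and compare with G-estimators whose working outcome model has root mean square at most $L\in[1,\infty]$. A convex programme delivers the guarantee when $p\min(p,L^2\log n)=o(n)$. Conversely, suppose that $p\min(p,L^2)\ge n^{1+\epsilon}$ and $p\le n^{1-\epsilon}$. We construct randomised trials in which the best G-estimator beats the unadjusted estimator by an arbitrarily large constant factor, as does an estimator based on exhaustive search. Yet, under a hardness assumption on detecting a two-component Gaussian mixture, the unadjusted estimator is asymptotically minimax among all polynomial-time estimators. Under that assumption, the critical dimension for unrestricted working models is therefore $\sqrt n$. Without any hardness assumption, we prove a corresponding bound for bounded estimating functions fitted by statistical queries.

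## 1 Introduction

A G-estimator in a linear IV model (Robins, 1994) uses covariates in two ways. An outcome model removes predictable variation, and an index function decides how much weight each individual receives. When the law of the instrument given the covariates is known, neither needs to be correct for consistency, so both can be chosen for precision. Vansteelandt and Didelez (2015), extending Okui et al. (2012), choose them jointly by minimising the estimated variance. Their Proposition 8 shows that, in fixed dimension, the result is at least as efficient as every estimator in the working class. They leave the case of many covariates open.

In the earlier proposals of Rubin and van der Laan (2008) and Cao et al. (2009), the variance is minimised over the outcome model only. For a linear model this is a weighted least squares problem. With a constant index function, the gain from linear adjustment in randomised trials remains available with $o(n)$ covariates (Lu et al., 2025). The IV criterion differs because the two working models are *multiplied*. An outcome model may fit very badly on part of the population, provided that the index function vanishes there. We show that this can create efficiency gains which are statistically attainable but, under a hardness assumption, computationally out of reach.

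After fixing the benchmark in Section 2, we attain it in polynomial time for a range of dimensions in Section 3. Our main result, in Section 4, is that under the hardness assumption this range cannot be enlarged by any power of $n$ when both working models are linear in the same covariates. The bound covers all polynomial-time estimators, whether or not they fit a working model. Section 5 gives an unconditional bound for statistical-query procedures, which also covers polynomial working models of unequal dimension.

Our constructions start from the moment-matching Gaussian mixtures of Diakonikolas et al. (2017), and our assumption is a testing form of a conjecture of Davis et al. (2021). The closest lower bounds concern robust linear regression, where a quadratic sample size barrier appears for statistical queries (Diakonikolas et al., 2019) and where a reduction from a hidden non-Gaussian direction has been used (Adil et al., 2026). Those results are about recovering a vector of regression coefficients. Here the target is a scalar that is easy to estimate at rate $\sqrt n$, and computation limits its asymptotic variance. To our knowledge, no such limit has been shown for empirical efficiency maximisation.

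Appendix A proves the attainability results and Appendix B the lower bounds.

## 2 Linear instrumental variable models and the efficiency benchmark

We observe $n$ independent copies of $(C,Z,X,Y)$, with covariates $C$ and scalar instrument $Z$, exposure $X$ and outcome $Y$. With $H=Y-\psi^*X$, the linear IV model with constant effect $\psi^*$ states that
$$E(H\mid Z,C)=\omega(C)\tag{1}$$
for an unrestricted function $\omega$. The law of $Z$ given $C$ is known, and $W=Z-E(Z\mid C)$. For functions $e$ and $k$ of $C$, the equation
$$0=\sum_{i=1}^nW_i\{e(C_i)(Y_i-\psi X_i)-k(C_i)\}\tag{2}$$
is unbiased. The asymptotic variance of its solution, scaled by $n$, is $Q(e,k)/D(e)^2$, where
$$Q(e,k)=E\{W^2(eH-k)^2\},\qquad D(e)=E(eWX).$$
The *unadjusted estimator* has $e=1$ and $k=0$.

A G-estimator has $k=em$, with index $e=\alpha^Ta(C)$ and outcome model $m=\beta^Tb(C)$. Here $a(C)\in\mathbb R^q$ and $b(C)\in\mathbb R^p$ are given, and the span of each contains the constants. For $1\le L\le\infty$, our benchmark is
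$$\mathcal V_L=\inf\left\{\frac{Q(e,em)}{D(e)^2}:\ \alpha\in\mathbb R^q,\ \beta\in\mathbb R^p,\ E(m^2)\le L^2\right\}.\tag{3}$$
The benchmark of Vansteelandt and Didelez is $\mathcal V_\infty$.

The law of the data, the working models and $L$ may vary with $n$. We assume, for a fixed known $c>0$, that
$$|Z|,|X|,|Y|,|\psi^*|\le1,\qquad |E(WX)|\ge c,\qquad E[W^2\{H-\omega(C)\}^2\mid C]\ge c.\tag{R}$$
No condition is placed on the law of $C$. An estimator $\hat\psi$ *attains the benchmark* if, for every sequence of laws satisfying (1) and (R) and every $t>0$,
$$P(\sqrt n|\hat\psi-\psi^*|>t)\le2\Phi(-t/\sqrt{\mathcal V_L})+o(1).$$

A procedure runs in *polynomial time* if it uses polynomially many arithmetic operations, square roots, comparisons, and uniform or normal random draws. Its instructions may depend on the sample size, the dimensions and $L$.

## 3 Attaining the benchmark in polynomial time

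Equation (2) remains unbiased when $k$ does not factorise as $em$. We can therefore replace $\alpha\beta^T$ by an arbitrary matrix $\Theta$ and obtain a convex problem. Without a constraint on $\Theta$, this amounts to using many moment conditions (Donald et al., 2003). Constraining the nuclear norm $\|\Theta\|_*$, the sum of the singular values, is a standard device for bilinear problems (Ahmed et al., 2014). We combine the two to obtain the range that our lower bounds will match.

Put
$$r_n=\min\{pq,\ L^2(p+q)\log n\}/n,\qquad \rho=r_n^{1/6},\qquad K=64/c.$$
Let $\phi$ be the Huber loss that equals $x^2$ for $|x|\le5K$ and continues along its tangents outside that interval. The estimator has four steps.

1. Place each unit independently in a training set $\mathcal T$ with probability $\rho$. Let $\tilde\psi$ be the unadjusted estimator from $\mathcal T$, truncated to $[-1,1]$.
2. Orthonormalise the columns of each of the two design matrices, using all $n$ units, and call the resulting rows $a_i$ and $b_i$. Set both rows to zero if $\|a_i\|^2>q/(\rho n)$ or $\|b_i\|^2>p/(\rho n)$.
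3. Let $\mathcal K$ consist of the vectors $e_i=a_i^T\alpha$, $k_i=a_i^T\Theta b_i$ with $\sum_i(e_i^2+k_i^2)\le n/\rho$ and $\|\Theta\|_*\le Ln/\rho$. Omit the last constraint if $r_n=pq/n$. Over $\mathcal K$, minimise to accuracy $1/n$ the function
$$\hat F(e,k)=\frac1{\rho n}\sum_{i\in\mathcal T}\Big(\phi\big[W_i\{e_i(Y_i-\tilde\psi X_i)-k_i\}\big]-2e_iW_iX_i\Big).$$
4. Set $(e_i,k_i)$ to zero if $i\in\mathcal T$ or $e_i^2+k_i^2>K^2$. Solve (2) with the resulting values to obtain $\hat\psi$, and put
$$\hat\sigma^2=\frac{n\sum_iW_i^2\{e_i(Y_i-\hat\psi X_i)-k_i\}^2}{(\sum_ie_iW_iX_i)^2}.$$

Step 3 is a convex programme of polynomial size, which the ellipsoid method solves in polynomial time.

**Proposition 1** *Attainability of the benchmark.*
Under (1) and (R), if $r_n\to0$, then $\sqrt n(\hat\psi-\psi^*)/\hat\sigma$ converges in law to $N(0,1)$, and $\hat\sigma^2\le\mathcal V_L+o_p(1)$. In particular, $\hat\psi$ attains the benchmark.

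Proof: see Appendix A. $\square$

For $a(C)=b(C)=C$ and $L=\infty$, this requires $p=o(\sqrt n)$, although the two working models have only $2p$ coefficients. We next show that the quadratic requirement is not an artefact of the relaxation.

## 4 A lower bound for polynomial-time estimators

In this section $a(C)=b(C)=C\in\mathbb R^p$. Write $M=\min(p,L^2)$, and suppose that, for some fixed $\epsilon>0$,
$$p\le n^{1-\epsilon},\qquad pM\ge n^{1+\epsilon}.\tag{4}$$

### 4.1 A trial with a hidden efficiency gain

Fix $\lambda\in(0,1)$. Let $U\in\{-1,1\}$ be an unobserved prognostic variable. Let $Z$ be a uniform sign, independent of $(C,U)$, and let
$$X=Z,\qquad Y\in\{-1,1\},\qquad E(Y\mid Z,U,C)=\lambda U+\psi^*X,\tag{5}$$
where $|\psi^*|\le(1-\lambda)/2$. This is a randomised trial with perfect compliance, so instrument weakness plays no role. The unadjusted estimator is $n^{-1}\sum_iZ_iY_i$, with scaled variance $1-\psi^{*2}$.

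It remains to link $U$ to the covariates. For a unit vector $v\in\mathbb R^d$, let $\mathcal G_v$ be the law of
$$G=\big(\sqrt{1-\tau^2}\,S+\tau\zeta\big)v+(I-vv^T)G',\qquad\tau=1/d,$$
where $S$ is a uniform sign, $\zeta\sim N(0,1)$ and $G'\sim N(0,I_d)$, all independent. This law has mean zero and identity covariance, but lies close to the two hyperplanes $v^TG=\pm1$.

Take
$$d=\lfloor Mn^{-\epsilon/3}\rfloor,\qquad J=\lfloor p/(d+1)\rfloor,\qquad\ell=\sqrt M/2.$$
There are $J$ strata. Stratum $j$ has a unit vector $v_j$ and a vector $w_j$ satisfying
$$|v_j^Tw_j-1|\le\ell\tau,\qquad\|w_j\|\le d.\tag{6}$$
For each individual, draw a uniform stratum $j$, then $G\sim\mathcal G_{v_j}$ and an independent uniform sign $U$. Set
$$V=G+\frac U{2\ell}(G+w_j).\tag{7}$$
The vector $C$ has $(1,V^T)$ in its $j$th block of length $d+1$, and zeros elsewhere. Let $\mathcal P_n$ be the resulting family of laws, indexed by $\psi^*$ and $(v_j,w_j)_{j\le J}$.

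The map (7) leaves one hyperplane in place and moves the other by $U/\ell$. Thus $\xi=v_j^TV$ is close to $-1$ for half of the population and close to $1+U/\ell$ for the other half. Consider the working models
$$e=1+\xi,\qquad m=\lambda\ell(\xi-1),\tag{8}$$
which are both linear in $C$. On the second half, $m$ reproduces the prognostic term $\lambda U$. On the first half $m$ is grossly wrong, but $e$ removes these individuals from the analysis.

**Proposition 2** *The gain exists and is statistically attainable.*
Under (4) and for large $n$, every law in $\mathcal P_n$ satisfies (1) and (R) with $c=(1-\lambda)/2$, and has $\mathcal V_L\le3(1-\lambda^2)$. Moreover, an estimator based on exhaustive search satisfies, for all $t>0$,
$$\limsup_n\sup_{P\in\mathcal P_n}P(\sqrt n|\hat\psi-\psi^*|>t)\le2\Phi\big(-t/\sqrt{3(1-\lambda^2)}\big).$$

Proof: see Appendix A. $\square$

### 4.2 From efficiency gains to prediction

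An arbitrary estimator returns a single number, and might be precise without visibly learning anything about $U$. The next result extracts a predictor of $U$ from any such estimator. It needs no hardness assumption and holds for any covariate distribution.

**Proposition 3** *An efficiency gain implies a predictor.*
For each $n$, draw a law of $(C,U)$ from an arbitrary prior, sample independent pairs from it, and generate the data by (5). Probabilities include the draw from the prior. Suppose that there are a polynomial-time estimator $\hat\psi$, constants $t,\eta>0$ and a subsequence of sample sizes along which, for every fixed $h\in\mathbb R$,
$$\limsup P_{\psi^*=h/\sqrt n}(\sqrt n|\hat\psi-\psi^*|>t)\le2\Phi(-t)-\eta.$$
Then there are $c_0>0$ and a randomised polynomial-time procedure with the following property. Given $n-1$ pairs $(C_i,U_i)$ and the covariate of a further pair $(C,U)$, it returns $g\in[-1,1]$ with $E(Ug)\ge c_0$ for infinitely many $n$.

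Proof: see Appendix B. $\square$

The proof interpolates between the trial and an experiment in which covariates are exactly uninformative about $\psi^*$. It resembles the hybrid argument of Yao (1982), whose usual form would give an advantage of order $1/n$. The advantage remains constant here because each unit is perturbed by $O(n^{-1/2})$ and its average influence on the estimator's success is also $O(n^{-1/2})$.

### 4.3 Minimaxity of the unadjusted estimator

**Assumption H.** Fix any $\delta>0$. Consider testing whether $\lfloor d^{2-\delta}\rfloor$ independent vectors come from $N(0,I_d)$ or from $\mathcal G_v$, where $v$ is drawn once, uniformly on the unit sphere. For every polynomial-time test, the sum of the two error probabilities is bounded away from zero as $d\to\infty$.

Davis et al. (2021) conjecture that such mixtures cannot be clustered in polynomial time from far fewer than $d^2$ observations. Assumption H is a testing form of that conjecture, at the single noise level $\tau=1/d$. It is supported by lower bounds for low-degree polynomials (Mao and Wein, 2021) and for statistical queries (Diakonikolas et al., 2017). Some noise is essential, since lattice methods solve the problem when the noise is absent or exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022).

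**Proposition 4** *No polynomial-time gain from covariates.*
Under Assumption H and (4), every polynomial-time estimator satisfies, for every $\lambda\in(0,1)$ and $t>0$,
$$\liminf_n\sup_{P\in\mathcal P_n}P(\sqrt n|\hat\psi-\psi^*|>t)\ge2\Phi(-t).$$

Proof: see Appendix B. $\square$

The unadjusted estimator achieves equality, by the central limit theorem. In the worst case over $\mathcal P_n$, polynomial-time estimators thus recover no part of the available gain. For instance, when $\lambda=0.99$, exhaustive search achieves a scaled variance below $0.06$, whereas no polynomial-time estimator improves on $1$.

**Corollary 5** *The critical dimension.*
Let $a(C)=b(C)=C$, $p=\lfloor n^x\rfloor$ and $L^2=n^y$, where $0<x<1$ and $0\le y\le\infty$. If $x+\min(x,y)<1$, a polynomial-time estimator attains the benchmark. If $x+\min(x,y)>1$, $c\le1/20$ and Assumption H holds, none does.

Proof: apply Proposition 1 for the first claim, and Propositions 2 and 4 with $\lambda=0.9$ for the second. $\square$

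## 5 A lower bound without a hardness assumption

Many fitting methods use the data only through averages of losses, gradients or moments. The statistical-query model describes such methods (Feldman et al., 2017). A procedure submits a function $\varphi$ of one observation, with values in $[0,1]$ and mean $\mu$. It receives an answer within
$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$
of $\mu$, which mimics an average over $n$ observations. Queries may be adaptive and randomised, and computation between queries is unrestricted. The procedure must work for all admissible answers.

**Proposition 6** *Limits to fitting an estimating function by statistical queries.*
Fix $\lambda\in(0,1)$ and $\epsilon>0$, and let the covariates be $V\in\mathbb R^d$ with $d\le n$. Consider either of the following settings.

(a) $a=b=(1,V^T)^T$, $L\ge4$ and $p\min(p,L^2)\ge n^{1+\epsilon}$.

(b) $a$ and $b$ list the monomials in $V$ of degree at most $r_1$ and $r_2$, for fixed $r_1,r_2\ge1$. Further, $L=\infty$ and $pq\ge n^{1+\epsilon}$.

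There are $\delta>0$, a constant $\kappa$ depending only on the degrees, and, for large $n$, a finite family of laws satisfying (1) and (R) with $c=(1-\lambda)/2$, with the following properties. Each law has unadjusted variance $1$ and $\mathcal V_L\le\kappa(1-\lambda^2)$. Suppose that the law is drawn uniformly from the family, and that a procedure makes at most $\exp(d^\delta)$ queries and returns functions $e,k$ with values in $[-1,1]$. Then there are admissible answers for which, with probability tending to one,
$$Q(e,k)\ge D(e)^2-4/\sqrt n.$$

Proof: see Appendix B. $\square$

The returned functions need not belong to the working models. Their variance $Q/D^2$ is at least $1-o(1)$, unless the denominator has degenerated to $D(e)=O(n^{-1/4})$. In both settings the sample size threshold matches that of Proposition 1 up to an arbitrarily small power of $n$.

## 6 Discussion

Under Assumption H, the unrestricted guarantee of empirical efficiency maximisation can be delivered in polynomial time with $o(\sqrt n)$ covariates, but not with $n^{1/2+\epsilon}$. Corollary 5 also says what must be given up beyond that point. One can compete with all outcome models of mean square up to about $n/p$, and this exponent cannot be raised. Limiting how far the outcome model may extrapolate is thus the price of a computable guarantee.

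Several qualifications apply. Assumption H is unproved, and evidence from restricted classes of algorithms can mislead, as Jia and Vijayaraghavan (2026) show for a different subspace problem. Our examples are worst cases, so they rule out a uniform guarantee without implying that adjustment fails in typical studies. For working models of unequal dimension, our matching lower bound covers statistical queries only. Finally, Proposition 1 uses the known law of the instrument and does not claim double robustness. The lower bounds do not require double robustness, and so apply to double-robust estimators as well.

## Appendix A: Attainability

In both appendices, $A$ denotes a constant that does not depend on $n$ and may change between occurrences. We use two inequalities for independent uniform signs $\varepsilon_i$.

- For 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, $E\sup_x|\sum_i\varepsilon_i\phi_i(x_i)|\le2E\sup_x|\sum_i\varepsilon_ix_i|$, where $x$ ranges over any bounded set (Ledoux and Talagrand, 1991, Theorem 4.12).
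- For fixed $q\times p$ matrices $B_i$, $E\|\sum_i\varepsilon_iB_i\|\le\sqrt{2\sigma_B^2\log(p+q)}$, where $\sigma_B^2=\max(\|\sum_iB_iB_i^T\|,\|\sum_iB_i^TB_i\|)$ (Tropp, 2015, Theorem 4.1.1).

*Proof of Proposition 1.* For real $e,k$, define
$$Q_C(e,k)=E\{W^2(eH-k)^2\mid C\},\qquad D_C=E(WX\mid C),$$
$$f_C(e,k)=E[\phi\{W(eH-k)\}\mid C]-2eD_C.$$
For vectors $e,k$, let $F(e,k)=n^{-1}\sum_if_{C_i}(e_i,k_i)$. We have $|W|,|H|,|\omega|\le2$ and $|D_C|\le1$. The function $f_C$ vanishes at zero and is Lipschitz, uniformly in $C$.

*Step 1: non-degeneracy.* Condition (R) gives $E(W^2\mid C)\ge c/16$. By (1), the cross term vanishes when we expand $eH-k=e(H-\omega)+(e\omega-k)$. Hence
$$Q_C(e,k)\ge ce^2+\frac c{16}(e\omega-k)^2\ge\frac c{32}(e^2+k^2),\tag{9}$$
where we used $k^2\le2(e\omega-k)^2+8e^2$. Together with the choice $e=1$, $m=0$, this gives $c\le\mathcal V_L\le4/c^2$.

Write $R=(e^2+k^2)^{1/2}$, so that $|W(eH-k)|\le5R$. If $R\le K$, then $f_C=Q_C-2eD_C$. If $R>K$, convexity of $\phi$ and (9) give
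$$f_C(e,k)\ge\frac RKQ_C(Ke/R,Kk/R)-2R\ge\frac{cKR}{32}-2R=0.\tag{10}$$

*Step 2: uniform approximation.* We have $\tilde\psi-\psi^*=O_p\{(\rho n)^{-1/2}\}$, and $\sum_i|e_i|\le n/\sqrt\rho$ on $\mathcal K$. Replacing $\tilde\psi$ by $\psi^*$ therefore changes $\hat F$ uniformly by $O_p(\rho^{-2}n^{-1/2})$. This is $o_p(1)$ because $\rho\ge n^{-1/6}$.

After that replacement, and given the covariates, $\hat F$ is a sum of independent terms with total mean $F$. Symmetrise, and apply contraction first to $\phi$ and then to the bounded multipliers. This gives
$$E\sup_{\mathcal K}|\hat F-F|\le\frac A{\rho n}\Big(E\sup_{\mathcal K}\Big|\sum_i\varepsilon_ie_i\Big|+E\sup_{\mathcal K}\Big|\sum_i\varepsilon_ik_i\Big|\Big).$$
The vectors $e$ and $k$ have norm at most $\sqrt{n/\rho}$ and lie in subspaces of dimension at most $q$ and $pq$. The two expectations are thus at most $\sqrt{nq/\rho}$ and $\sqrt{npq/\rho}$. When the nuclear norm constraint is imposed, the second is also at most
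$$\frac{Ln}\rho\,E\Big\|\sum_i\varepsilon_ia_ib_i^T\Big\|\le\frac{Ln}\rho\sqrt{\frac{2(p+q)\log(p+q)}{\rho n}}.$$
Here we used the bounds on the row norms, together with $\sum_ia_ia_i^T\preceq I$ and $\sum_ib_ib_i^T\preceq I$. Since $p+q\le n$ eventually, the expected supremum is $O(\rho^{-5/2}\sqrt{r_n})=O(\sqrt\rho)$. Hence
$$\sup_{\mathcal K}|\hat F-F|=o_p(1).\tag{11}$$

*Step 3: comparison with the benchmark.* Put $\mathcal I=1/\mathcal V_L$. Choose $(e,m)$ in (3) with $D^2/Q\ge\mathcal I-1/n$, and let $k=em$. Rescale $e$ so that $Q=D$. Then $Q-2D\le-\mathcal I+1/n$. By (9),
$$\frac c{32}E(e^2+k^2)\le Q=D\le\{E(e^2)\}^{1/2},$$
so $E(e^2+k^2)\le(32/c)^2$.

By Markov's inequality, with probability $1-O(\rho)$ we have $\sum_i\{e(C_i)^2+k(C_i)^2\}\le n/\rho$ and $\sum_im(C_i)^2\le L^2n/\rho$. The coordinates $\alpha,\beta$ of $e,m$ in the orthonormal bases then satisfy $\|\alpha\beta^T\|_*=\|\alpha\|\|\beta\|\le Ln/\rho$. So the sample values of $(e,k)$, set to zero on the discarded rows, belong to $\mathcal K$.

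At most $2\rho n$ rows are discarded. By the Cauchy–Schwarz inequality, this changes $F$ by $O_p(\sqrt\rho)$. Since $\phi(x)\le x^2$, the mean of $f_C\{e(C),k(C)\}$ is at most $Q-2D$, and its variance is bounded. Thus
$$\min_{\mathcal K}F\le-\mathcal I+o_p(1).\tag{12}$$

*Step 4: the final estimator.* This step uses only (9)–(12) and the fact that $\mathcal I$ is bounded away from zero. By (11) and (12), the computed minimiser has $F\le-\mathcal I+o_p(1)$. Removing the entries with $R>K$ does not increase $F$, by (10). Removing those in $\mathcal T$ then changes $F$ by $O_p(\rho)$.

For the final values, write $\bar Q=n^{-1}\sum_iQ_{C_i}(e_i,k_i)$ and $\bar D=n^{-1}\sum_ie_iD_{C_i}$. We have shown that $2\bar D-\bar Q\ge\mathcal I-o_p(1)$. Hence $\bar D\ge\mathcal I/2-o_p(1)$, while $\bar Q\ge c\bar D^2$ by (9). Also
$$\bar D^2/\bar Q\ge2\bar D-\bar Q\ge\mathcal I-o_p(1).$$

Condition on all covariates, on $\mathcal T$ and on the training data. The terms $W_i(e_iH_i-k_i)$ are then independent, centred and bounded by $5K$, with total variance $n\bar Q$. Moreover, $n^{-1}\sum_ie_iW_iX_i=\bar D+o_p(1)$. Lyapunov's theorem shows that $\sqrt n(\hat\psi-\psi^*)\bar D/\bar Q^{1/2}$ converges in law to $N(0,1)$. Boundedness and the consistency of $\hat\psi$ give $\hat\sigma^2=\bar Q/\bar D^2+o_p(1)\le1/\mathcal I+o_p(1)$. $\square$

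*Proof of Proposition 2.* Condition (4) gives $M\ge n^{2\epsilon}$. Consequently, for large $n$,
$$d\ge n^\epsilon,\qquad d/\ell^2\to0,\qquad\ell\tau=O(n^{-2\epsilon/3}),\qquad n^\epsilon\le n/J\le Ad^2n^{-2\epsilon/3}.\tag{13}$$
Under (5), model (1) holds with $\omega(C)=\lambda E(U\mid C)$, and $W^2=WX=1$. The residual $H-\lambda U$ has mean zero given $(Z,U,C)$, and second moment $1-\lambda^2-\psi^{*2}\ge(1-\lambda)/2$ given $(U,C)$. This proves (R), and shows that
$$Q(e,em)\le(1-\lambda^2)E(e^2)+E\{e^2(\lambda U-m)^2\}.\tag{14}$$

By (6) and (7), $\xi=\xi_0+\nu$, where $\xi_0=S+U(1+S)/(2\ell)$ and
$$\xi_0\in\{-1,\,1+U/\ell\},\qquad E\xi_0=0,\qquad E\xi_0^2\le9/8,\qquad|\nu|\le A\tau(1+|\zeta|).\tag{15}$$
For the pair (8), $e(\lambda U-m)=\lambda(1+\xi)\{U-\ell(\xi-1)\}$. This quadratic in $\xi$ has coefficients $O(\ell)$ and vanishes at $\xi_0$, so its second moment is $O(\ell^2\tau^2)=o(1)$. Further, $D(e)=1+o(1)$ and $E(1\pm\xi)^2\le17/8+o(1)$. For large $n$ it follows that $E(m^2)\le4\ell^2\le L^2$, and that both $Q(e,em)$ and $Q(e,em)/D(e)^2$ are at most $3(1-\lambda^2)$.

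For the exhaustive search, put $\mathcal I=1/\{3(1-\lambda^2)\}$ and $\rho=(p\log n/n)^{1/6}$. Let each $v_j$ range over an $n^{-3}$-net of the sphere with at most $(3n^3)^d$ points. For each choice, evaluate $e$ and $k=em$ from (8) at the observed covariates. Keep the choices for which all $|e_i|,|k_i|\le3$, and let $\mathcal K$ consist of zero and the corresponding vectors $\mathcal I(e,k)$. Use this set in the estimator of Section 3.

Since $\log|\mathcal K|=O(p\log n)$, Hoeffding's inequality and a union bound give (11), with $\tilde\psi$ handled as before. With probability tending to one, all $|\zeta_i|\le\log n$ and all $\|V_i\|\le n$. By (13) and (15), the true directions then give $|e_i|,|k_i|\le2+o(1)$, and the nearest net points change these values uniformly by $o(1)$. Therefore
$$\min_{\mathcal K}F\le\mathcal I^2Q(e,em)-2\mathcal ID(e)+o_p(1)\le-\mathcal I+o_p(1).$$
This is (12), so Step 4 applies along every sequence of laws in $\mathcal P_n$. $\square$

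## Appendix B: Lower bounds

*Proof of Proposition 3.* Put $\psi^*=h/\sqrt n$. For $s\in[0,1]$, let $P_s$ generate the pairs $(C_i,U_i)$ as before, and then generate $X_i=Z_i$ and $Y_i$ independently across units with
$$P_s(Z_i=z,Y_i=y\mid C_i,U_i)=\tfrac14(1+\lambda U_iy+\psi^*zy+s\lambda\psi^*U_iz),\qquad z,y=\pm1.\tag{16}$$
For large $n$ these probabilities are at least $(1-\lambda)/8$. The case $s=0$ is the trial (5).

At $s=1$, (16) factorises as $(1+\lambda U_iy)(1+\psi^*zy)/4$. The products $Z_iY_i$ are then independent signs with mean $\psi^*$. They are independent of $(C_i,Y_i)_{i\le n}$, whose law does not involve $\psi^*$. So $\hat\psi$ is a randomised estimator in a binomial experiment with Fisher information $1$ at zero.

Let $T$ be the indicator of $\sqrt n|\hat\psi-\psi^*|>t$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states here that
$$\sup_{\mathcal H}\ \liminf_n\ \max_{h\in\mathcal H}E_1(T)\ge2\Phi(-t),$$
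where $\mathcal H$ ranges over finite subsets of $\mathbb R$. Randomised estimators are covered by appending an ancillary uniform variable to each observation. Comparing with the hypothesis, we find a fixed $h$ such that $E_1(T)-E_0(T)\ge\eta/3$ for infinitely many $n$. Necessarily $h\ne0$.

Condition on all pairs $(C_j,U_j)$. Let $T_i(z,y)$ be the mean of $T$ under $P_s$ when, in addition, $(Z_i,Y_i)=(z,y)$. Put
$$f_i=\tfrac14\sum_{z,y}z\,T_i(z,y).$$
The estimator does not see $U_i$, so $f_i$ depends only on $s$, the covariates and $(U_j)_{j\ne i}$. Differentiating the product of the probabilities (16) gives
$$\frac{d}{ds}E_s(T)=\lambda\psi^*\sum_iE(U_if_i).\tag{17}$$

Under the same conditioning, the centred variables $T_i(Z_i,Y_i)$ are projections of $T$ on mutually orthogonal subspaces. Their variances therefore sum to at most $1/4$. Subtracting a constant from $T_i$ leaves $f_i$ unchanged, so Jensen's inequality and the lower bound on (16) give
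$$\sum_if_i^2\le\frac2{1-\lambda}\sum_i\mathrm{Var}\{T_i(Z_i,Y_i)\}\le\frac1{2(1-\lambda)}.\tag{18}$$

Draw $i$ uniformly from $\{1,\dots,n\}$ and $s$ uniformly from $[0,1]$, and let $\Gamma=\mathrm{sign}(h)\sqrt nf_i$. Integrating (17) and using (18),
$$E(U_i\Gamma)\ge\eta':=\frac\eta{3\lambda|h|},\qquad E(\Gamma^2)\le\frac1{2(1-\lambda)}.$$
Truncating $\Gamma$ to $[-B,B]$, with $B=3/\{2(1-\lambda)\eta'\}$, reduces the first expectation by at most $E(\Gamma^2)/B\le\eta'/3$.

To compute the predictor, place the new covariate in position $i$ and the labelled pairs in the other positions. Draw $(Z_i,Y_i)$ uniformly, draw the other $(Z_j,Y_j)$ from (16), and run the estimator. Then $Z_iT$ has mean $f_i$. Averaging $n^2$ repetitions estimates $\Gamma$ with mean absolute error at most $n^{-1/2}$. Truncate this estimate to $[-B,B]$ and divide by $B$ to obtain $g$. Then $E(Ug)\ge\eta'/(3B)$ for infinitely many $n$. $\square$

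*Proof of Proposition 4.* Suppose that the conclusion fails. Draw the $v_j$ independently and uniformly on the sphere, and draw $w_j$ from the component $S=1$ of $\mathcal G_{v_j}$. By (13) and Gaussian tail bounds, (6) holds in all strata with probability tending to one. Proposition 3 therefore supplies a predictor $g$ with $E(Ug)\ge c_0$ under this prior, for infinitely many $n$. We turn it into a test that contradicts Assumption H.

*The test.* Let $N=\lceil\log d\rceil$. Divide the input vectors into $N$ batches of size $1+\lceil2n/J\rceil+N^2$. By (13) and $d\le n$, this uses fewer than $d^{2-\epsilon/2}$ vectors for large $n$. Treat each batch as follows.

1. Apply a fresh, uniformly random rotation to the batch. Choose a stratum $j$ uniformly, and use the first vector as $w_j$. Simulate the parameters of all other strata from the prior.
2. Generate $n-1$ pairs $(C_i,U_i)$ by (7). Use input vectors for $G$ in stratum $j$, and simulated vectors in the other strata. Abandon the batch if stratum $j$ receives more than $2n/J$ units. This has probability $o(1)$.
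3. Use $N^2$ unused input vectors and fresh signs $U$ to generate validation pairs in stratum $j$. Apply the predictor to each, with fresh internal randomness, and average $Ug$.

Declare that the input is a mixture if this average exceeds $c_0/4$ in some batch. Since $n\le d^{1/\epsilon}$, the test runs in time polynomial in $d$.

Let $\mu\in[-1,1]$ be the mean of $Ug$ for a validation pair, given $j$, the training pairs and the stratum parameters. By Hoeffding's inequality, with probability tending to one, every batch average is within $c_0/8$ of its $\mu$.

*Under the mixture.* After the rotations, the batches have independent uniform directions. As $\mathcal G_v=\mathcal G_{-v}$, each direction can be oriented so that the first vector comes from the component $S=1$. Each batch then reproduces the prior exactly, with $j$ independent of the stratum parameters. Apart from abandonment, we thus have $E\mu\ge c_0$, and hence $P(\mu\ge c_0/2)\ge c_0/2$. The batches are independent, so with probability tending to one some retained batch has $\mu\ge c_0/2$. The test then declares a mixture.

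*Under the normal law.* With probability tending to one, $\|w_j\|^2\le2d$ in every batch. Given the training data, the stratum parameters and $U$, a validation vector $V$ has law $N\{xw_j,(1+x)^2I_d\}$, where $x=U/(2\ell)$. Its Kullback–Leibler divergence from $N(0,I_d)$ is
$$\frac d2\{(1+x)^2-1-2\log(1+x)\}+\frac{x^2\|w_j\|^2}2=O(d/\ell^2)=o(1).$$
By Pinsker's inequality, the laws of $V$ for $U=1$ and $U=-1$ are at total variation distance $o(1)$. Hence $\mu=o(1)$ uniformly over the batches, and the test declares a mixture with probability tending to zero.

Both error probabilities vanish along an infinite sequence of dimensions, which contradicts Assumption H. $\square$

*Proof of Proposition 6.* The Hermite calculation below follows Diakonikolas et al. (2017), and the counting argument follows Feldman et al. (2017). Let $h_j$ be the Hermite polynomials that are orthonormal under $N(0,1)$.

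Let $U$ be a uniform sign, and let $\xi_0$ be a bounded variable whose law given $U$ is specified below. For a unit vector $v$, let $P_v$ generate
$$\xi=\sqrt{1-\tau^2}\,\xi_0+\tau\zeta,\qquad V=\xi v+(I-vv^T)G',$$
with independent standard normal $\zeta$ and $G'$. It then generates $(Z,X,Y)$ by (5) with $\psi^*=0$. As in Proposition 2, (1), (R) and (14) hold. Let $P_\circ$ be the same law, except that $V\sim N(0,I_d)$ independently of $U$. Write $\gamma_j(U)=E\{h_j(\xi_0)\mid U\}$.

*Setting (a).* Take $\ell=\min(L,\sqrt p)/2$ and $\tau=1/d$. Given $U$, let $\xi_0=1+U/\ell$ with probability $1/(2+U/\ell)$, and $\xi_0=-1$ otherwise. Its first three conditional moments are $0$, $1+U/\ell$ and $(U/\ell)(1+U/\ell)$. Thus $\gamma_1=0$ and $\gamma_2,\gamma_3=O(1/\ell)$. Also (15) holds, with $\ell\ge2$ and $\ell\tau\to0$. The calculation following (15) gives $\mathcal V_L\le3(1-\lambda^2)$. Put $r=2$.

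*Setting (b).* Take $\ell=n$, $\tau=n^{-2}$ and $r=r_1+r_2$. Let $x_1<\dots<x_r$ be the zeros of $h_r$. Draw $x$ from them with the Gauss quadrature weights, independently of $U$. These weights are positive, and $Eh_j(x)=0$ for $1\le j<2r$. Put
$$\pi_1(x)=\prod_{j\le r_1}(x-x_j),\qquad\pi_2(x)=\prod_{j>r_1}(x-x_j).$$
Let $\xi_0=x$ if $\pi_1(x)=0$, and $\xi_0=x+U/\{\ell\pi_2'(x)\}$ otherwise. Then $\gamma_j=O(1/n)$ for $1\le j<2r$.

The functions $e=\pi_1(\xi)$ and $m=\lambda\ell\pi_2(\xi)$ belong to the working models. Taylor expansion around each $x_j$ shows that $e(\lambda U-m)$ has root mean square $O(\ell^{-1}+\ell\tau)=o(1)$. Moreover, $D(e)\to E\pi_1(x)>0$ and $E(e^2)\to E\{\pi_1(x)^2\}$. By (14), $\mathcal V_\infty\le\kappa(1-\lambda^2)$ for large $n$, with $\kappa=2E\{\pi_1(x)^2\}/\{E\pi_1(x)\}^2$.

*Correlations.* Include $U$ in the sample space, and let $\Lambda_v=dP_v/dP_\circ-1$. Mehler's formula gives
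$$\Lambda_v=\sum_{j\ge1}(1-\tau^2)^{j/2}\gamma_j(U)h_j(v^TV),\qquad E_\circ(\Lambda_v\Lambda_{v'})=\sum_{j\ge1}(1-\tau^2)^jE\{\gamma_j(U)^2\}(v^Tv')^j.$$
The inequality $|h_j(x)|\le\exp(x^2/4)$ (Indritz, 1961) bounds all $\gamma_j$ by one constant. In particular, $E_\circ(\Lambda_v^2)\le A/\tau^2$.

Fix $0<\delta<\min\{\epsilon/(2r),1/4\}$. Hoeffding's inequality for random sign vectors and a union bound give $\lfloor\exp(d^{2\delta}/5)\rfloor$ unit vectors with pairwise inner products at most $\theta=d^{\delta-1/2}$ in absolute value. These index our family. For distinct members, $|E_\circ(\Lambda_v\Lambda_{v'})|$ is at most $A(\theta^2/\ell^2+\theta^4)$ in setting (a), and at most $A(n^{-2}+\theta^{2r})$ in setting (b). In both cases, for large $n$,
$$|E_\circ(\Lambda_v\Lambda_{v'})|\le A(n^{-2}+d^{2r\delta}n^{-1-\epsilon})\le\frac1{2n}.$$

*Counting.* For a query $\varphi$, put $\mu_\circ=E_\circ\varphi$, $\mu_v=E_v\varphi$ and $\Delta=|\mu_v-\mu_\circ|$. Call $v$ exceptional if $\Delta^2>\mu_\circ(1-\mu_\circ)/(2n)$. Suppose that $N$ exceptional directions share the sign of $\mu_v-\mu_\circ$. Sum the identity $\mu_v-\mu_\circ=E_\circ\{(\varphi-\mu_\circ)\Lambda_v\}$ over them. Since $\mathrm{Var}_\circ(\varphi)\le\mu_\circ(1-\mu_\circ)$, the Cauchy–Schwarz inequality gives
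$$\frac{N^2}{2n}\le E_\circ\Big(\sum_v\Lambda_v\Big)^2\le\frac{AN}{\tau^2}+AN^2(n^{-2}+d^{2r\delta}n^{-1-\epsilon}).$$
The last term is $o(N^2/n)$. So each query has $O(n/\tau^2)$ exceptional directions, a number polynomial in $d$.

If $v$ is not exceptional, then $\Delta^2\le\{\mu_v(1-\mu_v)+\Delta\}/(2n)$. This implies $\Delta\le\max\{1/n,\sqrt{\mu_v(1-\mu_v)/n}\}$, so $\mu_\circ$ is an admissible answer.

Fix the randomness of the procedure and answer every query by $\mu_\circ$. The queries and the output $(e,k)$ then do not depend on $v$. Add the two queries $(eY-k)^2/4$ and $(1+e)/2$. The fraction of directions that are exceptional for at least one of these at most $\exp(d^\delta)+2$ queries tends to zero. For all other directions the answers are admissible, and each of $Q(e,k)$ and $D(e)^2$ is within $2/\sqrt n$ of its value under $P_\circ$.

Finally, under $P_\circ$ the outcome is a uniform sign independent of $V$, so
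$$Q_\circ(e,k)=E_\circ(e^2)+E_\circ(k^2)\ge D_\circ(e)^2.$$
The stated inequality follows. $\square$
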